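# Mixed-Integer Linear Relaxations Can Be Harder than the Pooling Problem with Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the pooling problem with binary variables, raw materials are blended in pools and each input arc in use carries a fixed cost. D'Ambrosio, Linderoth and Luedtke obtained polynomially separable inequalities from a mixed-integer linear relaxation that keeps a single output, and proposed such relaxations as a general tool. We determine how far this method can go when more outputs are kept. Consider one pool, one attribute, $n$ inputs and $r$ outputs, with supplies and pool capacity that do not bind. The nonconvex problem is solvable in $O(n^2r^2)$ operations, and its convex hull has a linear formulation of that size. In contrast, its mixed-integer McCormick relaxation is strongly NP-hard and cannot be approximated within any factor unless P = NP. For large $r$ and $n\ge 8r$, the smallest linear or semidefinite formulation of the hull of the relaxation has worst-case size $(n/r)^{\Theta(r)}$. This lower bound, which uses a theorem of Pelleriti and Pokutta, also holds for approximation within any finite factor. Both lower bounds persist for piecewise McCormick relaxations with any number of equal pieces.

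## 1 Introduction

The pooling problem asks for the most profitable way to send raw materials through blending tanks, called pools, to final products with quality limits. Every product drawn from a pool receives the same mixture, and this requirement makes the problem nonconvex. The usual relaxation replaces the resulting bilinear equations by the McCormick inequalities [12], often after splitting the ranges of the variables into pieces [5, 7].

D'Ambrosio, Linderoth and Luedtke [4] studied the variant with fixed costs on the arcs from inputs to pools. They kept the binary variables, relaxed the bilinear equations, and restricted attention to one output and one attribute. For the resulting set $X$ they found four classes of inequalities that can be separated in polynomial time. They also suggested that studying mixed-integer *linear* relaxations may be useful for global optimization in general. Since the outputs share the binary variables and the pool compositions, the natural way to strengthen their inequalities is to keep several outputs in the relaxation.

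The subject of this paper is the limit of that approach. We work with one pool, one attribute, $n$ inputs and $r$ outputs, and assume that supplies and pool capacity do not bind. The results are as follows.

| | Nonconvex problem | Mixed-integer McCormick relaxation |
|---|---|---|
| Optimization | $O(n^2r^2)$ operations | strongly NP-hard, even to approximate within any factor |
| Formulation of the convex hull | size $O(n^2r^2)$ | worst-case size $(n/r)^{\Theta(r)}$, for large $r$ and $n\ge 8r$ |

The lower bounds, Propositions 5.1 and 5.2, are the main results. They use a complete network and the objective of [4], with one unit cost per input and one price per output. They hold for every piecewise McCormick relaxation with equal pieces, on instances that depend on the number of pieces. The size bound covers semidefinite formulations and all finite approximation factors.

The difficulty is thus created by relaxing the bilinear equations, and it can be avoided by keeping them. For a pool in an arbitrary network, the compact formulation of Proposition 3.1 implies inequalities (3), (4) and (11) of [4], together with all inequalities for the corresponding multi-output linear relaxation.

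Earlier hardness results concern the pooling problem itself. It is strongly NP-hard with one pool and many attributes [1], and with one attribute and many pools [9]. Without fixed costs it is polynomial for one pool and a bounded number of attributes [1] or inputs [3]. Dey and Gupte [5] determined the worst-case quality of the bound from piecewise linear relaxations. Convex hulls of substructures have been studied for a single output [11, 13] and for rank-one sets [6]. We are not aware of an earlier lower bound for these relaxations in a case where the pooling problem is easy.

The new ingredient is the reduction of Section 4. The compact formulation combines the enumeration of pool qualities, as in [1], with disjunctive programming [2]. The size bound combines our reduction with a recent theorem of Pelleriti and Pokutta [15], which is used nowhere else. A precedent for a tractable relaxation that implies an intractable class of inequalities is the theta body, which implies all clique inequalities [8].

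Section 2 defines the problem and its relaxations, and Section 3 gives the upper bounds. Section 4 constructs the hard instances, and Section 5 derives the lower bounds.

## 2 The Pooling Problem and Its Relaxations

### 2.1 Mathematical formulation

We use the PQ-formulation of [4, 17], specialized to one pool and one attribute.

#### 2.1.1 Notation

There is a set $I$ of $n$ inputs and a set $J$ of $r$ outputs, all connected to the pool. Input $i$ has attribute level $C_i$, unit cost $c_i$ and fixed cost $f_i\ge0$. Output $j$ has attribute limit $P_j$, unit price $d_j$ and demand bound $D_j>0$. Throughout, each supply and the pool capacity are at least $\sum_j D_j$. The constraints of [4] that involve them are then redundant, in the problem and in its relaxations.

The variable $q_i$ is the share of input $i$ in the pool, $y_j$ is the flow to output $j$, and $w_{ij}$ is the part of that flow that comes from $i$. Input $i$ is *open* if the binary variable $v_i$ equals 1. We write $x^+=\max\{x,0\}$ and $q(S)=\sum_{i\in S}q_i$.

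#### 2.1.2 The nonconvex set and its linear relaxations

The objective is to maximize the profit
$$\Pi=\sum_{j\in J}\sum_{i\in I}(d_j-c_i)w_{ij}-\sum_{i\in I}f_iv_i .$$
We call $\sum_i(d_j-c_i)w_{ij}$ the *earnings* of output $j$. The constraints, for all $i$ and $j$, are
$$\sum_i w_{ij}=y_j,\quad 0\le y_j\le D_j,\quad q(I)\le1,\quad 0\le q_i\le v_i,\quad v_i\in\{0,1\},\tag{1}$$
$$\sum_i(C_i-P_j)w_{ij}\le0,\tag{2}$$
and $w_{ij}=q_iy_j$. Let $Z$ be this nonconvex set.

For integers $\alpha,\beta\ge1$, split the range $[0,1]$ of each $q_i$ into $\alpha$ equal pieces and the range $[0,D_j]$ of each $y_j$ into $\beta$ equal pieces. The *piecewise McCormick relaxation* $M_{\alpha,\beta}$ consists of the points satisfying (1) and (2) for which there are pieces $[q_i^-,q_i^+]\ni q_i$ and $[y_j^-,y_j^+]\ni y_j$ with
$$\begin{aligned}q_i^-(y_j-y_j^-)&\le w_{ij}-y_j^-q_i\le q_i^+(y_j-y_j^-),\\ q_i^-(y_j^+-y_j)&\le y_j^+q_i-w_{ij}\le q_i^+(y_j^+-y_j)\end{aligned}\qquad\forall i,j.\tag{3}$$
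On $q_i$ and $y_j$, the superscripts $\pm$ always denote these endpoints. The inequalities (3) imply
$$y_j^-q_i\le w_{ij}\le y_j^+q_i,\qquad q_i^-y_j\le w_{ij}\le q_i^+y_j.\tag{4}$$

The *McCormick relaxation* is $M=M_{1,1}$. Given (1), its constraints (3) are equivalent to
$$0\le w_{ij}\le D_jq_i\qquad\forall i,j.\tag{5}$$
For $r=1$, the set $M$ is the one-pool set $X$ of [4]. We have $Z\subseteq M_{\alpha,\beta}\subseteq M$. We write $z(R)$ for the supremum of the profit over a set $R$. The origin is feasible, so $z(Z)\ge 0$.

A *formulation* of a convex set represents it as a projection of a set defined by linear equations and either linear inequalities or a linear matrix inequality. Its *size* is the number of inequalities or the order of the matrix.

### 2.2 Example

Take three inputs with $C=(0,2,4)$, $c=(10,4,2)$ and $f=(0,3,0)$. Take two outputs with $P=(1,3)$, $d=(8,4)$ and $D=(3,3)$. Formula (7) below gives $z(Z)=0$. The relaxation $M$ contains the point with all inputs open and
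$$q=(\tfrac13,\tfrac13,\tfrac13),\qquad w_{\cdot1}=(1,1,0),\qquad w_{\cdot2}=(0,1,1),$$
which has profit 1. Each output extracts from the pool only the inputs that suit it. The relaxation can therefore gain from opening many inputs, whereas the true problem never needs more than two.

## 3 Convex hull formulations

### 3.1 The nonconvex set

To cover general networks, let $\bar Z$ and $\bar M$ be obtained from $Z$ and $M$ by replacing the right-hand side of (2) with a new variable $a_j\ge0$. For a pool $l$ and an attribute in any network of [4], both sets are relaxations. One takes $D_j$ to be the bound on the flow from $l$ to $j$, and sets
$$a_j=\sum_{l'\ne l}\sum_i(P_j-C_i)^+w_{il'j}.$$

Let $G\subset\mathbb R^I$ consist of the zero vector, the unit vectors, and the following blends: whenever $C_i<P_j<C_{i'}$, the convex combination $g$ of the unit vectors of $i$ and $i'$ with $C\cdot g=P_j$. Then $|G|=O(n^2r)$.

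**Proposition 3.1.** *The set $\operatorname{conv}(\bar Z)$ is the projection of the following system, which has size $O(n^2r^2)$:*
$$\begin{gathered}\sum_{g\in G}\theta_g=1,\qquad \theta\ge0,\qquad 0\le y^g_j\le D_j\theta_g,\qquad y^0=0,\\ q=\sum_g\theta_g\,g,\qquad y=\sum_gy^g,\qquad w_{ij}=\sum_gg_iy^g_j,\\ a_j\ge\sum_g(C\cdot g-P_j)^+y_j^g,\qquad \sum_{g:\,g_i>0}\theta_g\le v_i\le1.\end{gathered}\tag{6}$$
*Setting $a=0$ gives $\operatorname{conv}(Z)$.*

*Proof.* Take a point of $\bar Z$.

Case $y=0$: write $q$ as a convex combination of zero and the unit vectors, and set every $y^g=0$.

Case $y\ne0$: now $q(I)=1$. The limits $P_j$ cut the real line into closed intervals, and we choose one that contains $C\cdot q$. Consider the polytope of probability vectors $g$, supported within the support of $q$, with $C\cdot g$ in this interval. Its vertices belong to $G$. Write $q=\sum_g\theta_gg$ as a convex combination of these vertices, and set $y^g=\theta_gy$. Each function $(C\cdot g-P_j)^+$ is affine on the polytope, so
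$$\sum_g(C\cdot g-P_j)^+y^g_j=(C\cdot q-P_j)^+y_j\le a_j .$$
The other constraints of (6) are immediate.

Conversely, take a solution of (6). For each $g$ with $\theta_g>0$, the set $\bar Z$ contains the point with $q=g$, $y=y^g/\theta_g$, $w_{ij}=g_iy_j$, $a_j=(C\cdot g-P_j)^+y_j$, and exactly the support of $g$ open. Averaging these points with weights $\theta_g$ gives the original point, except that $a$ and $v$ are at their lower bounds in (6). This suffices, because $\bar Z$ is closed under increasing $a$ and under opening inputs.

The last statement holds because $a\ge0$ on $\bar Z$. □

Since $f\ge0$, the proof shows that some optimal point of $Z$ has $q\in G$ and at most two open inputs. Hence
$$z(Z)=\max_{g\in G\setminus\{0\}}\Big(\sum_{j:\,P_j\ge C\cdot g}D_j(d_j-c\cdot g)^+-\sum_{i:\,g_i>0}f_i\Big)^+,\tag{7}$$
which can be evaluated in $O(n^2r^2)$ operations.

Because $\bar Z\subseteq\bar M$, system (6) implies every linear inequality valid for $\bar M$. This includes inequalities (3), (4) and (11) of [4], since they involve the other pools only through $a_j$ and do not depend on the capacities of those pools.

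### 3.2 The linear relaxation

**Proposition 3.2.** *The set $\operatorname{conv}(M)$ has a linear formulation of size $O(nr)\sum_{l\le r+1}\binom nl$. For $n\ge2r$ this is $(n/r)^{O(r)}$.*

*Proof.* Suppose a point of $M$ has at least $r+2$ positive shares $q_i$. For each such $i$, multiply $q_i$ and all $w_{ij}$ by $1+\epsilon_i$, and update $y$. Keeping $q(I)$ and the left-hand sides of (2) unchanged imposes $r+1$ homogeneous equations on $\epsilon$. They have a small nonzero solution, and both $\epsilon$ and $-\epsilon$ give points of $M$. So every extreme point has at most $r+1$ positive shares.

For $|S|\le r+1$, consider the face of the continuous relaxation of $M$ on which $v_i=1$ for $i\in S$ and $q_i=0$ for $i\notin S$. These faces lie in $\operatorname{conv}(M)$ and together contain all its extreme points. The formulation of Balas [2] for the hull of their union has the stated size. □

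Convexifying the outputs one at a time cannot cut off any point of $M$. To see this, take a point of $M$ and an output $j$, and let $\theta=y_j/D_j$. If $\theta\in\{0,1\}$, then $w_{\cdot j}=y_jq$ already. Otherwise $(q,y_j,w_{\cdot j})$ is the combination, with weights $\theta$ and $1-\theta$, of
$$\Big(\frac{w_{\cdot j}}{y_j},\ D_j,\ \frac{w_{\cdot j}}{\theta}\Big)\qquad\text{and}\qquad\Big(\frac{q-w_{\cdot j}/D_j}{1-\theta},\ 0,\ 0\Big).$$
Both points satisfy the nonconvex constraints of output $j$ with the same $v$. The lower bounds below are therefore unaffected by adding convex inequalities, linear or not, that are valid for the nonconvex set of a single output.

## 4 Hard instances

An *interval system* consists of:

- disjoint nonempty groups of items $I_1,\dots,I_k$, where $k\ge2$;
- an integer weight $u_i$ for each item, with $|u_i|\le U$ for an integer $U\ge1$;
- a set $T$ of integer pairs $(s,t)$ with $s\ge 0$ and $s+2\le t\le k$, called *tests*.

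A *solution* chooses one item $i_p$ from each $I_p$ so that $\sum_{p=s+1}^tu_{i_p}=0$ for every $(s,t)\in T$.

Given an interval system and $\alpha,\beta$, we build a pooling instance with $k+1+|T|$ outputs. Its inputs are the items and two extra inputs. We say that $v$ *encodes* a solution if the open inputs are the items of that solution and the two extra inputs. For a number $\omega>0$, the relaxation will have two properties.

**(A)** If a point has $\Pi>0$, then $v$ encodes a solution and $\Pi\le2\omega$.

**(B)** Every solution is encoded by a point with $\Pi=\omega/2$.

The idea is as follows. Outputs with large demands force each group to make up almost the same small share of the pool, and the fixed costs allow only one open input per group. For each test, one more output extracts groups $s+1,\dots,t$ from the pool, as in Section 2.2. It loses money unless their average attribute level nearly matches its limit.

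### 4.1 The construction

Let $N=\max\{100,k,|T|,U,\alpha,\beta\}$ and set
$$K=N^{16},\quad F=\Lambda=K^2,\quad Y=K^4,\quad h=2K(\Lambda+k),\quad \delta=N^{-11},\quad\omega=N^{-20}.$$
Define the convex function $\varphi(\tau)=\sum_{p=1}^k(p-\tau)^+$. Its slope is $-k$ for $\tau<1$, is $-(k-p+1)$ on $[p-1,p]$ for $1\le p\le k$, and is zero for $\tau>k$.

*Inputs.* The first extra input has index 0. The second has weight zero and forms a group $I_{k+1}$ by itself. Put $\tau_0=-K$, and $\tau_i=p-\frac12+\frac{u_i}{4U}$ for $i\in I_p$. Every $\tau_i$ is at distance at least $1/4$ from each of $0,1,\dots,k$. Let
$$C_i=K+\tau_i,\qquad c_i=\varphi(\tau_i)-\Lambda C_i .$$
Thus $C_0=0$, and $C_i>K$ for $i\ne0$. Costs and prices will be made nonnegative at the end of the section.

*Outputs.* Each output $j$ has an affine function $\ell_j$ with slope $\ell_j'\le0$, and its price is $d_j=\ell_j(P_j-K)-\Lambda P_j$. The number $\mu_j$ in the table is used only in the analysis.

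| Output $j$ | $P_j$ | $D_j$ | $\ell_j(\tau)$ | $\mu_j$ |
|---|---|---|---|---|
| $p\in\{1,\dots,k\}$ | $p$ | $Y$ | $\varphi(p)+(3k-2p+1)(p-\tau)$ | $1/(8K)$ |
| $k+1$ | $3k$ | $kY$ | $h$ | $\Lambda$ |
| $(s,t)\in T$ | $K+\frac{s+t}2-\delta$ | $1$ | the line meeting $\varphi$ at $s$ and $t$ | $1/(8k)$ |

Define the *margins* $\rho_{ij}=\ell_j(\tau_i)-\varphi(\tau_i)$ and the multipliers $\lambda_j=\Lambda-\ell_j'$. Then $\lambda_j\ge\Lambda\ge\mu_j$, and
$$d_j-c_i=\rho_{ij}+\lambda_j(C_i-P_j).\tag{8}$$
Let $H_j=\{i:\rho_{ij}>0\}$.

*Fixed costs.* With $b_i=\sum_{j\in T}\rho_{ij}^+$, set
$$f_i=F+b_i/K\quad(i\ne0),\qquad f_0=kYh-(k+1)F-\omega .$$
Every fixed cost is at least $F$.

**Proposition 4.1.** *The margins have the following properties.*

(a) *$H_p=\{0\}\cup I_1\cup\dots\cup I_p$ for $1\le p\le k+1$, and $H_{(s,t)}=I_{s+1}\cup\dots\cup I_t$.*

(b) *$|\rho_{ij}|\ge\mu_j|C_i-P_j|$ for all $i$ and $j$.*

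(c) *$|\rho_{ij}|\le6kK$ for $j\ne k+1$, and $\rho_{ij}\le k^2$ for $j\in T$. In particular $b_i\le N^3$.*

(d) *$\sum_{p=1}^{k+1}D_p\rho_{ip}^+=kYh$ for every input $i$.*

*Proof.* We always have $|C_i-P_j|\le2K$. We check (a)–(c) for each type of output.

Case $j=k+1$: since $0\le\varphi(\tau_i)\le2kK$, we have $2K\Lambda\le\rho_{ij}\le h$.

Case $j=p\le k$: the function $\ell_p-\varphi$ vanishes at $p$, and its slopes lie in $[-3k,-1]$. So it is positive exactly to the left of $p$, and $1/4\le|\rho_{ip}|\le6kK$.

Case $j=(s,t)$: the function $\ell_j-\varphi$ is concave, vanishes at $s$ and $t$, and has slopes in $[-k,k]$. Its slope is $(t-s-1)/2\ge1/2$ on $[s,s+1]$, and the negative of this on $[t-1,t]$. So it is positive exactly between $s$ and $t$, where it is at most $\varphi(0)\le k^2$. Moreover $1/8\le|\rho_{ij}|\le2kK$ for all $i$, and $|\rho_{0j}|\ge K/2$. Since $|C_i-P_j|\le k$ for $i\ne0$, part (b) follows.

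For (d), consider the continuous function $k(h-\varphi)+\sum_{p\le k}(\ell_p-\varphi)^+$. It equals $kh$ for $\tau\ge k$. Where $\varphi$ has slope $-l$, the nonzero terms of the sum are those with $p>k-l$. The slope of the function there is
$$kl+\sum_{p=k-l+1}^k\big(l-(3k-2p+1)\big)=kl+l^2-(kl+l^2)=0 .$$
So the function is constant. □

### 4.2 The McCormick relaxation

Let $q\ge0$ with $q(I)=1$. The *imbalance* of output $j$ is
$$e_j=\sum_{i\in H_j}(C_i-P_j)q_i .$$
Suppose $w_{\cdot j}$ satisfies (2) and (5), and put $x=w_{\cdot j}/D_j$. The *loss* of output $j$ is
$$\Delta_j=\sum_{i\in H_j}\rho_{ij}(q_i-x_i)+\sum_{i\notin H_j}|\rho_{ij}|x_i-\lambda_j\sum_i(C_i-P_j)x_i .$$
Each of its three parts is nonnegative. Compare it term by term with
$$e_j=\sum_{i\in H_j}(C_i-P_j)(q_i-x_i)-\sum_{i\notin H_j}(C_i-P_j)x_i+\sum_i(C_i-P_j)x_i .$$
Using (8) and Proposition 4.1(b), we obtain
$$\sum_i(d_j-c_i)w_{ij}=D_j\Big(\sum_i\rho_{ij}^+q_i-\Delta_j\Big),\qquad\Delta_j\ge\mu_j|e_j| .\tag{9}$$

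Now take a point of $M$ with $v_0=1$ and $q(I)=1$, and let $\nu=\sum_{i\ne0}v_i$. Summing (9) over $j$ and using Proposition 4.1(d) gives
$$\Pi=\omega+(k+1-\nu)F+\sum_ib_i\Big(q_i-\frac{v_i}K\Big)-\sum_jD_j\Delta_j .\tag{10}$$
Here $b_i=0$ for the two extra inputs.

The next proposition shows that small imbalances determine the share of each group. Write
$$E=\sum_{p=1}^k|e_p|,\qquad \eta=E+N^{-13}.$$

**Proposition 4.2.** *Let $q\ge0$, $q(I)=1$ and $|e_{k+1}|\le1$. Then $|Kq(I_p)-1|\le\eta$ for $1\le p\le k$.*

*Suppose in addition that $q\le v$ and that each $I_p$ has exactly one open input $i_p$. For a test $j=(s,t)$, let $\sigma_j=\sum_{p=s+1}^tu_{i_p}$. Then*
$$K\Big|\sum_ib_i\Big(q_i-\frac{v_i}K\Big)\Big|\le N^4\eta,\qquad\Big|Ke_j-\frac{\sigma_j}{4U}-(t-s)\delta\Big|\le k^2\eta .\tag{11}$$

*Proof.* Since $e_{k+1}=C\cdot q-3k$, we have $K(1-q_0)\le C\cdot q\le4k$. Let $W_p=\sum_{i\in H_p}C_iq_i$, and put $W_0=e_0=0$. For $1\le p\le k$ we have $W_p=e_p+p\,q(H_p)$. Therefore
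$$-\frac{4k^2}K\le W_p-e_p-p\le0,\qquad 0\le W_p-W_{p-1}-Kq(I_p)=\sum_{i\in I_p}\tau_iq_i\le\frac{4k^2}K .$$
It follows that $|Kq(I_p)-1|\le|e_p|+|e_{p-1}|+8k^2/K\le\eta$.

The first inequality in (11) now follows from $b_i\le N^3$. The second follows from $|C_{i_p}-P_j|\le k$ and
$$\sum_{p=s+1}^t(C_{i_p}-P_j)=\frac{\sigma_j}{4U}+(t-s)\delta .\qquad\square$$

**Proposition 4.3.** *For the instance of Section 4.1, the set $M$ has properties* (A) *and* (B).

*Proof of* (A). Take a point with $\Pi>0$. It has an open input, so it pays at least $F$. By (8), (2) and Proposition 4.1(c), the tests together earn at most $N^3<F$. Hence one of the outputs $1,\dots,k+1$ receives flow. Their limits are below $C_i$ for all $i\ne0$, so $v_0=1$. We may then raise $q_0$ until $q(I)=1$, which changes neither feasibility nor profit.

By (10) and $\omega+N^3<F$, we have $\nu\le k+1$ and $\sum_jD_j\Delta_j<2kF$. By (9),
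$$|e_{k+1}|\le 2/Y,\qquad E\le16k/K .$$
Thus $\eta<1$, and Proposition 4.2 shows that each of $I_1,\dots,I_k$ contains an open input. So does $I_{k+1}$, since otherwise $e_k-e_{k+1}=2k$. As $\nu\le k+1$, each group has exactly one open input.

By (9), we have $K\sum_{p\le k}D_p\Delta_p\ge YE/8\ge2N^4E$. Then (10) and (11) give
$$K\Pi\le N^{-4}+N^{-9}-N^4E-K\sum_{j\in T}\Delta_j .\tag{12}$$
Since $K\omega=N^{-4}$, this proves $\Pi\le2\omega$.

Suppose that $\sigma_j\ne0$ for some test $j$. By (9) and (11),
$$K\Delta_j\ge\frac1{8k}\Big(\frac1{4U}-k\delta-k^2\eta\Big)\ge N^{-3}-N^{-11}-N^{-12}-NE .$$
The right-hand side of (12) is then negative, a contradiction. So $v$ encodes a solution.

*Proof of* (B). Let $i_1,\dots,i_k$ be a solution, let $i_{k+1}$ be the input in $I_{k+1}$, and let $v$ encode the solution. With $P_0=0$, define $0<Q_0<\dots<Q_{k+1}=1$ by
$$Q_p(C_{i_p}-P_p)=Q_{p-1}(C_{i_p}-P_{p-1}),\qquad 1\le p\le k+1 .$$
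Set $q_0=Q_0$ and $q_{i_p}=Q_p-Q_{p-1}$, and let all other shares be zero. Then $C_{i_p}q_{i_p}=P_pQ_p-P_{p-1}Q_{p-1}$. Hence $e_1=\dots=e_{k+1}=0$ and $\eta=N^{-13}$.

For each output $j$, start with $x_i=q_i$ on $H_j$ and $x_i=0$ elsewhere, where $w_{\cdot j}=D_jx$. For the outputs $1,\dots,k+1$, this satisfies (2) with equality and has zero loss.

For a test $j=(s,t)$, inequality (11) and $k^2\eta\le\delta$ give $0\le Ke_j\le2k\delta$. Also $C_{i_t}-P_j\ge1/4$. Lower $x_{i_t}$ by
$$\frac{e_j}{C_{i_t}-P_j}\le\frac{8k\delta}K\le \frac{1-\eta}{K}\le q_{i_t}.$$
Now (2) holds with equality, and $K\Delta_j\le8k^3\delta$ by Proposition 4.1(c). By (10) and (11),
$$K\Pi\ge N^{-4}-N^{-9}-8N^{-7}\ge N^{-4}/2 .$$

Finally, multiply $(y,w)$ by a factor in $[0,1]$. The point stays in $M$, and its profit is negative when the factor is zero. So some factor gives $\Pi=\omega/2$. □

For later use, note that the points constructed for (B) have $q(I)=1$ and $w_{\cdot,k+1}=y_{k+1}q$.

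### 4.3 Piecewise relaxations

We now stretch the instance so that the analysis above takes place within one choice of pieces. The *stretched instance* has
$$\hat C_i=\alpha C_i,\qquad\hat c_i=c_0+\alpha(c_i-c_0),\qquad\hat D_j=\beta D_j\quad(j\ne k+1).$$
All other data, including $D_{k+1}$, are unchanged. We write its points as $(\hat q,y,\hat w,v)$, and relate them to the original instance by
$$q_i=\alpha\hat q_i,\quad w_{ij}=\alpha\hat w_{ij}\quad(i\ne0),\qquad q_0=1-\sum_{i\ne0}q_i,\quad w_{0j}=y_j-\sum_{i\ne0}w_{ij}.\tag{13}$$
Since $C_0=0$, this map preserves the total flow, the left-hand side of (2), and the earnings of every output.

**Proposition 4.4.** *For the stretched instance, the set $M_{\alpha,\beta}$ has properties* (A) *and* (B).

*Proof of* (B). Take a point constructed for (B) in Proposition 4.3. Choose the last piece for $\hat q_0$ and the first piece for every other share. Put
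$$\hat q_i=q_i^-+q_i/\alpha,\qquad\hat w_{ij}=q_i^-y_j+w_{ij}/\alpha .$$
These values satisfy (1) and (13), so they satisfy (2) and have the same profit.

For $j\ne k+1$, choose the first piece, which is $[0,D_j]$. Then (3) reduces to $0\le w_{ij}\le y_j$ and $0\le D_jq_i-w_{ij}\le D_j-y_j$, which hold in $M$. For $j=k+1$ we have $\hat w_{ij}=\hat q_iy_j$, so (3) holds for any piece containing $y_j$.

*Proof of* (A). Take a point of $M_{\alpha,\beta}$ with $\Pi>0$. By Proposition 4.3, it suffices to find a point of $M$, for the original instance, with the same $v$ and at least the same profit.

*Step 1: the piece of $\hat q_0$.* Identity (8) holds for the stretched data with margins $\rho_{0j}+\alpha(\rho_{ij}-\rho_{0j})$. For a test, these are at most $12\alpha kK$. So the tests together earn at most $12\alpha\beta k|T|K<F$.

As before, some output $p\le k+1$ must then have $y_p>0$. Its constraint (2) gives $\alpha K\sum_{i\ne0}\hat w_{ip}\le3ky_p$, and therefore $\hat w_{0p}>(1-1/\alpha)y_p$. By (4), input 0 is open and the piece of $\hat q_0$ is $[1-1/\alpha,1]$.

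*Step 2: bounds on the image.* Define $(q,w)$ by (13). We have $\hat q_0\ge1-1/\alpha$, and $\hat w_{0j}\ge(1-1/\alpha)y_j$ by (4). Hence $q_0\ge0$ and $w_{0j}\ge0$. Also $q(I)=1$ and $q\le v$.

For $i\ne0$, (4) gives $y_j^-q_i\le w_{ij}\le y_j^+q_i$. By (1) and (3),
$$\sum_{i\ne0}(y_j^+\hat q_i-\hat w_{ij})\le(y_j^+-y_j)-(y_j^+\hat q_0-\hat w_{0j})\le\frac{y_j^+-y_j}\alpha ,$$
which is equivalent to $w_{0j}\le y_j^+q_0$. With $\chi=C\cdot q$, and using $C_0=0$, we conclude that
$$0\le w_{ij}\le y_j^+q_i\quad\forall i,j,\qquad y_j^-\chi\le\sum_iC_iw_{ij}\le y_j^+\chi\quad\forall j.\tag{14}$$

*Step 3: the attribute level of the pool.* Since $y_{k+1}^+\le D_{k+1}$, we can apply (9) to output $k+1$. It earns at most $kY(h-\Lambda|\chi-3k|)$. By (8) and Proposition 4.1(c), the other outputs earn at most $6kK$ per unit of flow, and their total flow is at most $2\beta kY$. Also $f_0\ge kYh-2kF$. So $\Pi>0$ implies
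$$|\chi-3k|<\frac{12\beta kK}\Lambda+\frac{2F}{Y\Lambda}<1 .$$

*Step 4: the pieces of the flows.* Suppose an output $j\ne k+1$ does not use its first piece. Then $0<y_j^-\le y_j\le y_j^+\le2y_j^-$. By (14), the attribute level $\sum_iC_iw_{ij}/y_j$ of its flow lies in $[\chi/2,2\chi]$.

For $j\le k$ this contradicts (2), because $\chi/2>k\ge P_j$. For a test, (8) bounds the earnings by $y_j\big(k^2+\lambda_j(2\chi-P_j)\big)$. This is negative, since $2\chi\le8k$ and $P_j\ge K$. We set the flow of each such test to zero, which increases the profit.

Every output that still has flow now has $y_j^+\le D_j$. By (14), the point lies in $M$. □

It remains to normalize the data. All numbers in the stretched instance are multiples of $1/(8UN^{20})$ and have magnitude $N^{O(1)}$. Adding one constant to all unit costs and prices leaves $\Pi$ unchanged, so we can make them nonnegative. Changing the units of the attribute and of money then makes **all data nonnegative integers bounded by $N^{O(1)}$**. This only rescales $\Pi$ and $\omega$. The construction takes time polynomial in the binary encoding of the interval system, $\alpha$ and $\beta$.

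## 5 Lower bounds

### 5.1 The separation problem

**Proposition 5.1.** *Fix any $\alpha,\beta\ge1$. For one pool, one attribute, and nonbinding supplies and pool capacity, deciding whether $z(M_{\alpha,\beta})>0$ is strongly NP-hard. This holds even on instances with $z(Z)=0$.*

*Proof.* We reduce from graph 3-coloring. For the $l$-th edge, create three groups $I_{3l-2},I_{3l-1},I_{3l}$ with weights
$$\{1,2,3\},\qquad\{-2,-1,1,2\},\qquad\{-1,-2,-3\}.$$
Label positions $3l-2$ and $3l-1$ with the two ends of the edge. The tests are the pairs $(3l-3,3l)$ and all pairs $s<t$ of positions with the same label. Every test has $t-s\ge2$.

Consider the partial sums of the chosen weights. The first tests make them vanish at multiples of 3. The partial sums at $3l-2$ and $3l-1$ are then distinct elements of $\{1,2,3\}$, and every such pair can occur. The remaining tests make the partial sum depend only on the label. So the system has a solution exactly when the graph is 3-colorable.

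By Proposition 4.4, this is equivalent to $z(M_{\alpha,\beta})>0$. The data are polynomially bounded because $N$ is.

Finally, $Z\subseteq M_{\alpha,\beta}$ has an optimal point with at most two open inputs. By (A), positive profit requires $k+2$ open inputs. Hence $z(Z)=0$. □

Unless P = NP, the value $z(M_{\alpha,\beta})$ therefore cannot be approximated within any factor in polynomial time.

This limits every extension of the separation algorithm of [4] within these relaxations. Take any class of linear inequalities that are valid for $M_{\alpha,\beta}$, have polynomial encoding length, and can be separated in polynomial time. The continuous relaxation of $M$, strengthened by the whole class, can be solved in polynomial time [8]. Unless P = NP, its bound must then be positive on some instances with $z(M_{\alpha,\beta})=0$.

### 5.2 The size of formulations

The next bound needs no complexity assumption. Fix all data except the fixed costs, so that the set $M_{\alpha,\beta}$ is fixed. Call a convex set $R\supseteq M_{\alpha,\beta}$ *faithful* if, for every nonnegative vector of fixed costs,
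$$z(M_{\alpha,\beta})=0\quad\Longrightarrow\quad z(R)=0 .$$
The convex hull is faithful. So is every convex superset whose bound is always within a finite factor of $z(M_{\alpha,\beta})$.

We use the following case ($\Delta=1/4$ and $\eta=1/16$ in their notation) of Main Theorem 2 in the preprint of Pelleriti and Pokutta [15]. For a system $Bx=\xi$ over $\mathbb F_2$, let $\operatorname{viol}_\xi(x)$ be the number of equations that the assignment $x$ violates.

**Theorem** ([15]). *There are an integer $L$ and a constant $\gamma_0>0$ with the following property. For every sufficiently large multiple $m$ of $L$, there are a binary matrix $B$, with $m$ rows and three ones per row, and a set $\Xi$ of right-hand sides such that:*

(i) *$\operatorname{viol}_\xi(x)>m/4$ for all $\xi\in\Xi$ and all $x$.*

(ii) *Let $\mathcal S$ be defined by linear equations and either linear inequalities or a linear matrix inequality. Suppose there are points $\pi_x\in\mathcal S$ and affine functions $V_\xi$ with $V_\xi(\pi_x)=\operatorname{viol}_\xi(x)$ for all $x$ and $\xi$. If $V_\xi\ge m/16$ on $\mathcal S$ for every $\xi\in\Xi$, then the description of $\mathcal S$ has size at least $2^{\gamma_0m}$.*

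To apply it, we encode assignments by an interval system with a single test. The encoding is standard; compare [14, 16]. Suppose that constraints on binary variables are divided into $k$ blocks. Let the items of $I_p$ be the assignments to the variables of block $p$. Number as $l=0,1,2,\dots$ the triples consisting of two blocks $p<p'$ and a variable that they share.

Start with all weights zero. For triple $l$, add $2^l$ to the weight of each item of $I_p$ that sets the variable to 1, and subtract $2^l$ from the weight of each such item of $I_{p'}$. Any choice of one item per group then has total weight $\sum_l\epsilon_l2^l$ with $\epsilon_l\in\{-1,0,1\}$. This is zero exactly when every $\epsilon_l$ is zero. So, with the single test $(0,k)$, the solutions are the consistent choices of local assignments. The resulting pooling instance has $k+2$ outputs.

**Proposition 5.2.** *There are constants $\gamma>0$ and $r_0$ such that the following holds for all $r\ge r_0$, $n\ge8r$ and $\alpha,\beta\ge1$. There is an instance with one pool, one attribute, nonbinding supplies and pool capacity, at most $n$ inputs and $r$ outputs, for which every linear or semidefinite formulation of a faithful set $R\supseteq M_{\alpha,\beta}$ has size at least $(n/r)^{\gamma r}$.*

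*Proof.* Let $k=r-2$ and $\kappa=\lfloor\frac13\log_2(n/r)\rfloor\ge1$. Let $m$ be the largest multiple of $L$ not exceeding $k\kappa$. If $r_0$ is large enough, the theorem applies and
$$m\ge\frac{k\kappa}2\ge\frac r{24}\log_2\frac nr .$$
Divide the rows of $B$ into $k$ blocks of at most $\kappa$ rows each. Form the interval system described above and its stretched instance. Each group has at most $8^\kappa\le n/r$ items, so there are at most $n$ inputs.

For a right-hand side $\xi$ and an item $i\in I_p$, let $V_{\xi,i}$ be the number of equations of block $p$ that $i$ violates. Let $V_{\xi,i}=0$ for the two extra inputs, and put $V_\xi=\sum_iV_{\xi,i}v_i$. If $v$ encodes the assignment $x$, then $V_\xi=\operatorname{viol}_\xi(x)$.

For $\xi\in\Xi$, increase each fixed cost $f_i$ by $(8\omega/m)V_{\xi,i}$. The new profit is $\Pi-(8\omega/m)V_\xi$. We claim that it is nonpositive on $M_{\alpha,\beta}$. This is clear where $\Pi\le0$. Where $\Pi>0$, property (A) and part (i) give $\Pi\le2\omega$ and $V_\xi>m/4$, which proves the claim. Since $R$ is faithful,
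$$\Pi\le\frac{8\omega}mV_\xi\qquad\text{on }R,\text{ for all }\xi\in\Xi .\tag{15}$$

Add the equation $\Pi=\omega/2$ to the formulation of $R$, and call its solution set $\mathcal S$. The size is unchanged. By (B), for each assignment $x$ the set $\mathcal S$ contains a point $\pi_x$ whose $v$ encodes $x$. By (15), we have $V_\xi\ge m/16$ on $\mathcal S$ for all $\xi\in\Xi$. Part (ii) shows that the size is at least $2^{\gamma_0m}\ge(n/r)^{\gamma_0r/24}$. □

For $\alpha=\beta=1$, Propositions 3.2 and 5.2 match up to the constant in the exponent. In this range of $n$ and $r$, the worst-case size is $(n/r)^{\Theta(r)}$, whether the formulation is linear or semidefinite, exact or approximate. For $n=8r$ it is $2^{\Theta(n)}$. Yet the inequalities (15), which force this size, all follow from the formulation of $\operatorname{conv}(Z)$ of size $O(n^2r^2)$.

For fixed $r$, Proposition 3.2 gives a polynomial algorithm for $M$ with an exponent of order $r$. The same encoding shows that this order is probably necessary.

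**Proposition 5.3.** *Assume the Exponential Time Hypothesis and fix $\alpha,\beta$. There is $\epsilon>0$ such that, for every sufficiently large fixed $r$, no algorithm decides whether $z(M_{\alpha,\beta})>0$ on all instances with $r$ outputs in time $O(\mathcal L^{\epsilon r})$, where $\mathcal L$ is the input length.*

*Proof.* By the sparsification lemma [10], the hypothesis gives $\epsilon_0>0$ such that 3-SAT with $m$ clauses cannot be decided in time $O(2^{\epsilon_0m})$. Divide the clauses evenly into $r-2$ blocks, and keep as items only the local assignments that satisfy their block. If a group is empty, the formula is unsatisfiable. Otherwise, by Proposition 4.4, it is satisfiable exactly when $z(M_{\alpha,\beta})>0$.

The weights have polynomially many bits. For fixed $r$ and large $m$, the instance therefore has length $2^{O(m/r)}$ and can be built in time $2^{O(m/r)}$, with absolute constants in the exponents. The supposed algorithm would decide satisfiability in time $2^{O(\epsilon m+m/r)}$. This is a contradiction for small $\epsilon$ and large $r$. □

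These are worst-case results, and they do not conflict with the computational gains reported in [4]. They apply to inequalities valid for the McCormick relaxation or for its refinements into equal pieces. They do not cover breakpoints adapted to the data, or inequalities that use the bilinear equations of several outputs jointly. Formulation (6) is of the latter kind, and we have not tested its computational value on networks with several pools.
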